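# NATURAL FORMULATIONS FOR THREE EDGE-DISJOINT HOP-CONSTRAINED PATHS NEED DOUBLY EXPONENTIALLY MANY NODE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph is feasible for the $k$ edge-disjoint hop-constrained paths problem if it joins two given nodes by $k$ edge-disjoint paths of at most $L$ edges each. A natural formulation is a linear system in the edge variables of a complete graph whose 0-1 solutions are exactly the feasible subgraphs. For $L\le 3$, Huygens, Mahjoub, and Pesneau gave one in which each inequality is defined on a partition of the nodes into at most $L+2$ classes. We show that, for every fixed $k\ge 3$ and on large complete graphs, $2^{2^{\Theta(L)}}$ classes are necessary and sufficient. The lower bound allows arbitrary real coefficients. We also show that $2^{\lfloor k/4\rfloor}$ classes are necessary as soon as $L=4$. For $k=2$ we prove a lower bound of $2^{\Omega(L^2)}$, without a matching upper bound. Finally, for $k=3$ and a suitable $L=O(\log n)$, every natural formulation on $n$ nodes has $2^{\Omega(n^2)}$ inequalities. Up to the constant in the exponent, this is no better than excluding the infeasible subgraphs one at a time.

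**Key words.** hop-constraints, edge-disjoint paths, natural formulation, partition inequality, lower bound

**AMS subject classifications.** 90C10, 90C27, 90C57, 05C38

## 1. Introduction.

Let $s$ and $t$ be two nodes of a graph $G=(N,E)$, and let $k\ge1$ and $L\ge2$ be integers. We call an edge set, or a graph, *feasible* if it contains $k$ edge-disjoint *$L$-st-paths*, that is, paths from $s$ to $t$ with at most $L$ edges. The *$k$ edge-disjoint hop-constrained paths problem* ($k$HPP) asks for a feasible edge set of least cost.

This problem is the building block of hop-constrained survivable network design, where the same requirement is imposed on several pairs of nodes. A system in the edge variables that recognizes the feasible sets of one pair can be repeated for each pair. It then formulates the whole design problem.

Write $x^F$ for the incidence vector of $F\subseteq E$, and $x(T)$ for $\sum_{e\in T}x(e)$. If $F$ is feasible, then $x^F$ satisfies the *st-cut inequalities*

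$$x(\delta(W))\ge k,\qquad s\in W\subseteq N\setminus\{t\}, \tag{1.1}$$

where $\delta(W)$ is the set of edges leaving $W$. It also satisfies the *$L$-path-cut inequalities*

$$x(T)\ge k. \tag{1.2}$$

Here $N$ is partitioned into classes $V_0\ni s,V_1,\dots,V_{L+1}\ni t$, and $T$ consists of the edges between classes whose indices differ by at least two.

Huygens, Mahjoub, and Pesneau [10] prove that (1.1) and (1.2) characterize the feasible 0-1 vectors for every $k$ when $L\le3$. They show that this fails for $L=4$, and they ask for an extension of their formulation to arbitrary $k$ and $L$. In this paper we study how complicated any such extension has to be.

Let $G$ be the complete graph $K_n$. A *natural formulation*, or simply a *formulation*, is a finite system of linear inequalities in $x\in\mathbb R^E$ whose 0-1 solutions are exactly the incidence vectors of the feasible sets. The *order* of an inequality $\lambda x\ge\alpha$ is the least number of classes in a partition of $N$ such that $\lambda(uv)$ depends only on the classes of $u$ and $v$. Every inequality has order at most $n$. Inequalities (1.1) have order at most 2, and inequalities (1.2) have order at most $L+2$.

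Let $\mu(k,L)$ be the least $m$ such that, for every $n$, some formulation on $K_n$ uses only inequalities of order at most $m$. Let $\rho(k,L,n)$ be the least number of inequalities in a formulation on $K_n$. Thus $\mu(k,L)\le L+2$ for $L\le 3$. The same bound holds for $k=1$ and all $L$, by the inequalities of Dahl [6].

Our main result is that

$$\mu(k,L)=2^{2^{\Theta(L)}}\qquad\text{for every fixed }k\ge3 .$$

We also prove that $\mu(k,4)\ge2^{\lfloor k/4\rfloor}$. Hence $L\le3$ is exactly the range in which the number of classes can be bounded independently of $k$. For two paths we prove that $\mu(2,L)\ge2^{\Omega(L^2)}$. The same examples give lower bounds on $\rho$, which reach $2^{\Omega(n^2)}$ for three paths and a logarithmic hop limit. None of these results depends on a complexity assumption.

Earlier work on formulations of the $k$HPP is mostly positive. For $L\le3$, the system (1.1), (1.2), $0\le x\le1$ is even integral. This is shown in [10] for $k=2$. For arbitrary $k$, it is shown by Dahl et al. [7] for $L=2$ and by Bendali et al. [1] for $L=3$. Huygens and Mahjoub [9] formulate the case $k=2$, $L=4$ with further inequalities, again defined on partitions with a fixed number of classes. Botton et al. [4] give a model with additional integer variables for all $k$ and $L$, and derive from it new cuts in the edge variables for $L\ge5$. On the negative side, Bley and Neto [2] prove that packing edge-disjoint 4-$st$-paths is APX-hard. We know of no earlier superpolynomial lower bound on $\mu$, in either parameter.

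Lower bounds on the number of inequalities in a formulation go back to Jeroslow [11]. Kaibel and Weltge [12] develop the method of hiding sets, which we use. They obtain bounds of the form $2^{\Omega(n)}$ for tours and other structures in $K_n$.

Several other ideas below have precedents. Cai and Ye [5] force two short paths to select one of many subinstances, in order to exclude polynomial kernels under a complexity assumption; see also Golovach and Thilikos [8]. Access paths of unequal lengths are a familiar way to prescribe how terminals are paired; see, e.g., [13]. The passage from $M$ nodes to $2^M$ neighborhoods that cannot be merged parallels the exponential size of homomorphism duals [15]. Our upper bound is a short application of representative families [3], [14]. The main new ingredient is an undirected graph in which three paths of length $O(\log M)$ test two indices from $\{1,\dots,M\}$ for equality. The test remains correct in the presence of any number of connections between unequal indices.

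Section 2 gives the upper bound. Section 3 states the lower bounds and reduces them to the construction of certain graphs. Section 4 prepares these constructions, and section 5 carries them out. Section 6 treats parameters that grow with $n$, and section 7 contains concluding remarks.

All graphs are finite, simple, and undirected. Paths do not repeat nodes and are identified with their edge sets when convenient. We write $[M]=\{1,\dots,M\}$, and logarithms are to base 2.

## 2. Formulation for arbitrary $k$ and $L$.

An $L$-path-cut classifies the nodes by their distance from $s$. We show that distances from a bounded number of nodes always suffice.

We use the following theorem of Bollobás [3]. If $A_1,\dots,A_r$ have at most $a$ elements each, $B_1,\dots,B_r$ have at most $b$ elements each, and $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $r\le\binom{a+b}{a}$.

LEMMA 2.1. *Let $F$ be infeasible. There is a union $K$ of at most $\binom{kL}{L}$ $L$-st-paths of $F$ with the following property. For any $L$-st-paths $P_1,\dots,P_k$ of $F$, not necessarily distinct, the sets $P_1\cap K,\dots,P_k\cap K$ are not pairwise disjoint.*

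*Proof.* Choose an inclusionwise minimal family $\mathcal R$ of $L$-$st$-paths of $F$ with this property: whenever a set of at most $(k-1)L$ edges is avoided by some $L$-$st$-path of $F$, it is avoided by a member of $\mathcal R$. By minimality, each $R\in\mathcal R$ is the only member avoiding some such set. Bollobás's theorem gives $|\mathcal R|\le\binom{kL}{L}$. Let $K$ be the union of the members of $\mathcal R$.

Suppose that the sets $P_i\cap K$ are pairwise disjoint. For $i=1,\dots,k$ in turn, the path $P_i$ avoids $K\cap\bigcup_{j\ne i}P_j$, so we can replace it by a member of $\mathcal R$ that also avoids this set. Each step keeps the sets $P_j\cap K$ pairwise disjoint. At the end all $k$ paths lie in $K$ and are therefore edge-disjoint. This contradicts the infeasibility of $F$. □

THEOREM 2.2. *Let $\tau=2+(L-1)\binom{kL}{L}$. Then*

$$\mu(k,L)\le(L+2)^{\tau}\qquad\text{and}\qquad\rho(k,L,n)\le(2L+4)^{\tau n}.$$

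*Proof.* Let $F$ be an infeasible edge set of $K_n$, and let $K$ be given by Lemma 2.1. Let $U$ consist of $s$, $t$, and the endnodes of the edges of $K$. List $U$ as $u_1,\dots,u_\tau$, with repetitions if necessary. Define $\pi:N\to\{0,\dots,L+1\}^\tau$ by

$$\pi_i(v)=\min\{L+1,\ \operatorname{dist}_{F\setminus K}(u_i,v)\}.$$

Let $T$ be the set of edges $vw\in E\setminus K$ such that $|\pi_i(v)-\pi_i(w)|\ge2$ for some $i$. Since $T\cap F=\emptyset$, the vector $x^F$ violates

$$x(T)\ge1. \tag{2.1}$$

We claim that every feasible set satisfies (2.1). Otherwise there are edge-disjoint $L$-$st$-paths $P_1,\dots,P_k$ avoiding $T$. Deleting the edges of $K$ from $P_j$ leaves subpaths with both ends in $U$. Suppose such a subpath goes from $u_i$ to $u$ and has length $\ell\le L$. Since $\pi_i$ changes by at most one along each of its edges, $\pi_i(u)\le\ell$. The subpath can thus be replaced by a path in $F\setminus K$ with the same ends and length at most $\ell$.

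These replacements turn $P_j$ into an $st$-walk in $F$ of length at most $L$. The walk contains an $L$-$st$-path $P'_j$ with $P'_j\cap K\subseteq P_j$. The paths $P'_1,\dots,P'_k$ contradict Lemma 2.1, and the claim follows.

Hence the inequalities (2.1), taken over all infeasible $F$, are a formulation. Partition $N$ according to the value of $\pi$. Each $u_i$ is alone in its class, because it is the only node at which $\pi_i$ vanishes. Membership of an edge in $K$, and therefore in $T$, depends only on the classes of its ends. So (2.1) has order at most $(L+2)^\tau$.

Finally, $T$ is determined by $\pi$ and $K$. There are at most $(L+2)^{\tau n}$ choices of $\pi$. Each determines $U$ and leaves at most $2^{|U|^2}\le2^{\tau n}$ choices of $K$. □

## 3. Lower bounds on formulations.

For fixed $k$ we have $\tau=2^{O(L)}$, so the order in Theorem 2.2 is doubly exponential in $L$. Part (i) of our main theorem shows that this cannot be avoided.

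THEOREM 3.1. *Suppose that one of the following holds:*

(i) *$k\ge3$, $L\ge8$, and $q=2^{2^{\lfloor(L-8)/12\rfloor}}$;*

(ii) *$k\ge4$, $L\ge4$, and $q=2^{\lfloor k/4\rfloor}$;*

(iii) *$k=2$, $L$ is sufficiently large, and $q=2^{L^2/100}$.*

*Then there is an integer $n_0=n_0(k,L)$ such that, for $n\ge n_0$, every formulation on $K_n$ contains an inequality of order at least $q$ and has at least $q^{\,n-n_0}$ inequalities.*

Theorems 2.2 and 3.1(i) together give the following.

COROLLARY 3.2. *For fixed $k\ge3$ and $L\to\infty$, we have $\mu(k,L)=2^{2^{\Theta(L)}}$. The same estimate holds for the lower and upper limits of $\rho(k,L,n)^{1/n}$ as $n\to\infty$.*

We prove Theorem 3.1 in section 5. Its three parts rest on one reduction, which we now describe.

Let $H$ be a graph containing $s$, $t$, and $2M$ further distinguished nodes $a_1,\dots,a_M,b_1,\dots,b_M$, called *ports*. An *extension* of $H$ is obtained by adding any number of *new nodes*, each adjacent to ports only. For $S\subseteq[M]$, put

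$$X_S=\{a_i: i\in S\}\cup\{b_i: i\notin S\}.$$

Given a nonempty family $\mathcal S$ of subsets of $[M]$, we call $(H,\mathcal S)$ a *$(k,L)$-comparator* of *capacity* $|\mathcal S|$ if the following two conditions hold.

(C1) An extension is feasible if, for some $i$, a new node is adjacent to both $a_i$ and $b_i$.

(C2) An extension is infeasible if the neighborhood of every new node belongs to $\{X_S:S\in\mathcal S\}$.

LEMMA 3.3. *Suppose that there is a $(k,L)$-comparator of capacity $q$ with $\nu$ nodes, and let $n>\nu$. Then every formulation on $K_n$ contains an inequality of order at least $\min\{q,n-\nu\}$ and has at least $q^{\,n-\nu-1}$ inequalities.*

*Proof.* Place $H$ in $K_n$, and let $W$ be the set of the other $n-\nu$ nodes. For $f:W\to\mathcal S$, let $F_f$ be the edge set of the extension in which each $v\in W$ has neighborhood $X_{f(v)}$. By (C2), $F_f$ is infeasible.

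If $S\ne S'$, then $X_S\cup X_{S'}$ contains both $a_i$ and $b_i$ for any $i$ in the symmetric difference of $S$ and $S'$. By (C1), one new node with this neighborhood makes an extension feasible.

*Order.* Choose $f$ injective on a set $W'\subseteq W$ of $\min\{q,n-\nu\}$ nodes. Some inequality $\lambda x\ge\alpha$ of the formulation is violated by $x^{F_f}$. Suppose its order is less than $|W'|$. Then two nodes $v,w\in W'$ lie in the same class, so $\lambda(vp)=\lambda(wp)$ for every port $p$.

Modify $F_f$ by giving $v$ the neighborhood $X_{f(v)}\cup X_{f(w)}$ and $w$ the neighborhood $X_{f(v)}\cap X_{f(w)}$. The value of $\lambda x$ is unchanged, but the edge set is now feasible. This is a contradiction.

*Number of inequalities.* Label the members of $\mathcal S$ by the residues modulo $q$, and consider the $q^{|W|-1}$ maps $f$ whose labels sum to zero. Two distinct such maps $f,g$ differ on at least two nodes, say $v$ and $w$.

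Obtain $F'$ from $F_f$ by giving $v$ the neighborhood $X_{f(v)}\cup X_{g(v)}$ and $w$ the neighborhood $X_{f(w)}\cap X_{g(w)}$. Obtain $F''$ from $F_g$ by giving $v$ the neighborhood $X_{f(v)}\cap X_{g(v)}$ and $w$ the neighborhood $X_{f(w)}\cup X_{g(w)}$. Both sets are feasible, and

$$x^{F'}+x^{F''}=x^{F_f}+x^{F_g}.$$

Thus no inequality of the formulation is violated by both $x^{F_f}$ and $x^{F_g}$. Each of the $q^{|W|-1}$ vectors therefore needs its own inequality. □

LEMMA 3.4. *Subdividing every edge at $s$ turns a $(k,L)$-comparator into a $(k,L+1)$-comparator. Adding a node adjacent only to $s$ and $t$ turns it into a $(k+1,L)$-comparator. Both operations preserve the capacity.*

*Proof.* In every extension, the first operation lengthens each $st$-path by exactly one. The second creates exactly one additional $st$-path, which has length two and shares no edge with any other $st$-path. □

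## 4. Structural properties.

A graph is *layered of height $h$* if its nodes are partitioned into linearly ordered *levels* $0,\dots,h$, every edge joins consecutive levels, and no two edges cross. Here $uv$ and $u'v'$ *cross* if $u<u'$ on one level and $v>v'$ on the next.

A path is *straight* if it joins level 0 to level $h$ and has length $h$. A straight path $P$ has one node on each level. Every other node is *left* or *right* of $P$, according to the order on its level.

LEMMA 4.1. *In a layered graph, a path that is node-disjoint from a straight path $P$ lies entirely on one side of $P$.*

*Proof.* An edge with one end on each side would cross an edge of $P$. □

The next graph lets a few disjoint paths travel together to any of exponentially many destinations.

LEMMA 4.2. *For $k\in\{2,3\}$ and $d\ge0$, there is a layered graph $\Phi(k,d)$ of height $h=2kd+1$ with the following properties.*

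(a) *All degrees are at most three, and the nodes on levels $0$ and $h$ have degree one.*

(b) *Level $0$ has $k$ nodes, and level $h$ consists of $2^d$ consecutive blocks of $k$ nodes.*

(c) *For each block, there are $k$ node-disjoint straight paths joining the $p$th node of level $0$ to the $p$th node of the block, for $p=1,\dots,k$.*

*Moreover, $\Phi(3,d)$ has $30\cdot2^d-24$ nodes.*

*Proof.* A *doubler* has $k+1$ rows, with $k,k+1,\dots,2k$ nodes. The $p$th node of each row but the last is joined to the $p$th and $(p+1)$st nodes of the next row. No two of these edges cross. Cut the last row into two consecutive blocks of $k$ nodes. Keeping the index at every step gives $k$ disjoint paths from the first row to the first block. Increasing it at every step gives $k$ disjoint paths to the second block.

Start with a single block of $k$ nodes and repeat the following $d$ times. Make each block of the last level the first row of its own doubler, and order the doublers as the blocks are ordered. The result is layered of height $kd$ and satisfies the analogues of (b) and (c). Each node has at most two neighbors on each adjacent level. For $k=3$, there are $3+15(2^d-1)$ nodes.

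Now replace each node $v$ on level $i$ by an edge $v^-v^+$ between levels $2i$ and $2i+1$, keeping the orders. Replace each old edge $uv$, with $u$ on the earlier level, by $u^+v^-$. This doubles the number of nodes, preserves (b) and (c), and gives (a). □

By (a), edge-disjoint straight paths in $\Phi(k,d)$ are node-disjoint. By Lemma 4.1, they have the same left-to-right order on every level.

## 5. Proof of Theorem 3.1.

By Lemma 3.3, it suffices to construct a comparator of capacity at least $q$ in each case. If it has $\nu$ nodes, we can take $n_0=\nu+\lceil q\rceil$. By Lemma 3.4, we may construct it for smaller values of $k$ and $L$.

Whenever we add a path to a graph, its interior nodes are created for that purpose. The paths added at $s$ and $t$ are called *legs*.

*Case* 1. *Three paths.* For $d\ge0$, we construct a $(3,12d+8)$-comparator of capacity $2^{2^d}$. Put $M=2^d$, $h=6d+1$, and $L=2h+6=12d+8$.

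Take disjoint copies $\Phi$ and $\Phi'$ of $\Phi(3,d)$. Denote their nodes on level 0 by $s_1<s_2<s_3$ and $t_1<t_2<t_3$. Denote their $i$th blocks by

$$y_i<a_i<z_i\qquad\text{and}\qquad y'_i<b_i<z'_i .$$

The graph $H$ is obtained by adding

- the edges $y_iz'_i$ and $z_iy'_i$ for $i\in[M]$, called *connectors*;
- a node $s$, joined to $s_1,s_2,s_3$ by legs of lengths $1,2,4$, respectively;
- a node $t$, joined to $t_1,t_2,t_3$ by legs of lengths $1,2,4$, respectively.

It has $60\cdot2^d-38$ nodes. Let $\mathcal S$ consist of all subsets of $[M]$.

To verify (C1), let $v$ be a new node adjacent to $a_i$ and $b_i$. Lemma 4.2(c), applied to block $i$ in both copies, gives three internally node-disjoint paths

$$
\begin{aligned}
&s\cdots s_1\cdots y_i\,z'_i\cdots t_3\cdots t,\\
&s\cdots s_2\cdots a_i\,v\,b_i\cdots t_2\cdots t,\\
&s\cdots s_3\cdots z_i\,y'_i\cdots t_1\cdots t.
\end{aligned}
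$$

Each has length $2h+6$.

No set $X_S$ contains both $a_i$ and $b_i$, so (C2) follows from the next claim.

*Claim* 1. In a feasible extension, some new node is adjacent to both $a_i$ and $b_i$ for some $i$.

*Proof.* Three edge-disjoint $L$-$st$-paths use all six legs. Let $P_p$ be the one that starts with the leg to $s_p$. It cannot enter another leg at $s$, so it stays in $\Phi$ until it first reaches level $h$. The same holds from the side of $t$. Thus $P_p$ consists of a leg, three subpaths $A_p,C_p,B_p$, and a leg, in this order, where $A_p$ joins levels 0 and $h$ within $\Phi$ and $B_p$ joins levels $h$ and 0 within $\Phi'$. We have

$$|A_p|,|B_p|\in\{h,h+2,h+4,\dots\},\qquad |C_p|\ge1 .$$

The two legs of each path therefore have total length at most 5. So each leg of length 4 is paired with a leg of length 1, and $P_1,P_2,P_3$ end with the legs from $t_3,t_2,t_1$, respectively. Consequently $|A_p|+|C_p|+|B_p|$ is at most $2h+1$ for $p=1,3$, and at most $2h+2$ for $p=2$. It follows that all $A_p$ and $B_p$ are straight, that $C_1$ and $C_3$ are connectors, and that $|C_2|\le2$.

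Let $i_p$ and $j_p$ be the indices of the blocks met by $A_p$ and $B_p$. The left-to-right orders are $A_1,A_2,A_3$ in $\Phi$ and $B_3,B_2,B_1$ in $\Phi'$. A connector joins two blocks with the same index. Hence

$$i_1\le i_2\le i_3=j_3\le j_2\le j_1=i_1 .$$

All six indices are thus equal to some $i$. Since $A_2$ and $B_2$ are the middle paths, they meet these blocks in $a_i$ and $b_i$. In $H$, the nodes $a_i$ and $b_i$ are nonadjacent and have no common neighbor. So $C_2=(a_i,v,b_i)$ for a new node $v$. □

Taking $d=\lfloor(L-8)/12\rfloor$ for a given $L$ proves part (i).

*Case* 2. *Four hops.* For $M\ge1$, we construct a $(4M,4)$-comparator of capacity $2^M$ with $10M+2$ nodes. Besides $s$ and $t$, the graph $H$ has, for each $i\in[M]$,

- four *sources* $a_i,p_i,u_i,u'_i$, each adjacent to $s$;
- four *sinks* $b_i,r_i,w_i,w'_i$, each adjacent to $t$;
- two further nodes $y_i,z_i$.

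Its remaining edges are, for each $i\in[M]$,

$$
\begin{gathered}
p_1u_i,\qquad p_ju'_i\quad(2\le j\le M),\\
u_ir_i,\quad r_iw_i,\quad u'_ib_i,\quad b_iw_i,\\
u_iz_i,\quad u'_iz_i,\quad z_iw'_i,\quad a_iy_i,\quad y_ir_i .
\end{gathered}
$$

Again $\mathcal S$ consists of all subsets of $[M]$.

A *route* is a path of length one or two from a source to a sink that avoids $s$ and $t$. Both $s$ and $t$ have degree $4M$. So an extension is feasible if and only if it has $4M$ edge-disjoint routes, one starting at each source and one ending at each sink.

For (C1), let $v$ be a new node adjacent to $a_i$ and $b_i$. Use the routes

$$(a_i,v,b_i),\quad(p_1,u_i,r_i),\quad(u'_i,b_i,w_i),\quad(u_i,z_i,w'_i).$$

Choose a bijection $\sigma:[M]\setminus\{i\}\to[M]\setminus\{1\}$, and for each $j\ne i$ use

$$(a_j,y_j,r_j),\quad(p_{\sigma(j)},u'_j,b_j),\quad(u_j,r_j,w_j),\quad(u'_j,z_j,w'_j).$$

These routes are as required. As in Case 1, (C2) follows from a claim.

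*Claim* 2. In a feasible extension, some new node is adjacent to both $a_i$ and $b_i$ for some $i$.

*Proof.* Fix a system of $4M$ routes as above. For every $j$, the route ending at $w'_j$ starts at $u_j$ or $u'_j$. The route ending at $w_j$ is $(u_j,r_j,w_j)$ or $(u'_j,b_j,w_j)$. Thus these two routes use up the sources $u_j$ and $u'_j$.

The route starting at $p_1$ is $(p_1,u_i,r_i)$ for some $i$. By edge-disjointness, the route ending at $w_i$ is then $(u'_i,b_i,w_i)$. It uses both edges of $H$ at $b_i$ other than $b_it$. Hence the route ending at $b_i$ is $(a_j,v,b_i)$ for some $j$ and some new node $v$.

A route ending at $r_j$ can start only at $u_j$, $p_1$, or $a_j$. If $j\ne i$, the routes from all three of these sources end elsewhere. Therefore $j=i$. □

Taking $M=\lfloor k/4\rfloor$ proves part (ii).

*Case* 3. *Two paths.* With two paths, the left-to-right order gives only one inequality between the indices. We obtain a coarse form of the opposite inequality from the hop limit. For $1\le g\le2^d$, we construct a $(2,8d+3g+7)$-comparator of capacity at least $(2^d/g)^g$.

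Put $w=\lfloor2^d/g\rfloor$ and $M=gw$. Divide $[M]$ into $g$ *groups* of $w$ consecutive integers, and let $\gamma(i)=\lceil i/w\rceil$ be the number of the group containing $i$. Let $\mathcal S$ consist of the sets that meet each group in a final segment, possibly empty. Then

$$|\mathcal S|=(w+1)^g\ge(2^d/g)^g .$$

Take disjoint copies $\Phi$ and $\Phi'$ of $\Phi(2,d)$, of height $h=4d+1$. Denote their nodes on level 0 by $s_1<s_2$ and $t_1<t_2$, and their $i$th blocks by $y_i<z_i$ and $y'_i<z'_i$. For $i\in[M]$, join $z_i$ to $y'_i$ by a path of length $2g+2$, called the $i$th *connector*.

Call the resulting graph $\Gamma$. It is layered of height $D=2h+2g+2$ if we order the connectors by their indices and number the levels of $\Phi'$ backwards from $D$. We obtain $H$ from $\Gamma$ by adding

- for $i\in[M]$, a pendant path of length $2g-\gamma(i)$ at $y_i$, whose free end is the port $a_i$;
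- for $i\in[M]$, a pendant path of length $g+\gamma(i)$ at $z'_i$, whose free end is the port $b_i$;
- a node $s$, joined to $s_1$ and $s_2$ by legs of lengths $1$ and $g+2$, respectively;
- a node $t$, joined to $t_1$ and $t_2$ by legs of lengths $1$ and $2$, respectively.

Put $L=D+g+3=8d+3g+7$.

For (C1), let $v$ be a new node adjacent to $a_i$ and $b_i$, and apply Lemma 4.2(c) to block $i$ in both copies. One path passes through $s_2$, the $i$th connector, and $t_1$. Its length is $(g+2)+D+1=L$. The other passes through $s_1,y_i,a_i,v,b_i,z'_i,t_2$. Its length is $1+h+(3g+2)+h+2=L$. The two paths are internally node-disjoint.

*Claim* 3. In a feasible extension, some new node is adjacent to ports $a_i$ and $b_j$ with $i\le j$ and $\gamma(i)=\gamma(j)$.

*Proof.* Remove the two legs from an $st$-path. What remains goes from level 0 to level $D$ of $\Gamma$. It splits into *pieces* of two kinds: single edges of $\Gamma$, and *excursions*, which meet $\Gamma$ only in their two ends. An excursion follows a whole pendant path, then passes through new nodes and ports, and returns along another whole pendant path.

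Define the *loss* of a piece as its length minus the increase in level from its first to its last node. The length of the $st$-path equals the length of its legs, plus $D$, plus the total loss.

An edge of $\Gamma$ has loss 0 or 2. An excursion from $y_i$ to $z'_j$ has loss at least

$$(2g-\gamma(i))+2+(g+\gamma(j))-(2g+2)=g+\gamma(j)-\gamma(i). \tag{5.1}$$

This bound is positive, and it is attained only if a new node is adjacent to both $a_i$ and $b_j$. Any other excursion does not increase the level. Its loss is at least $2g+2$, because every pendant path has length at least $g$.

Now consider two edge-disjoint $L$-$st$-paths. One of them starts with the leg of length $g+2$. It must end with the leg of length 1 and have total loss zero. Between its legs it is therefore a straight path $P$ of $\Gamma$ from $s_2$ to $t_1$. Let $\ell$ be the index of the connector used by $P$. Between its legs, the other path is a path $Q$ from $s_1$ to $t_2$ of total loss at most $L-3-D=g$.

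Every node of $\Gamma$ has degree at most three in the extension, so $P$ and $Q$ have no node in common. The path $Q$ starts left of $P$ and ends right of $P$. By Lemma 4.1, one of its excursions goes from the left side to the right side. This excursion has loss at most $g$, so it goes from some $y_i$ to some $z'_j$.

From $y_i<z_\ell$ and $z'_j>y'_\ell$ we get $i\le\ell\le j$, and hence $\gamma(i)\le\gamma(j)$. As the loss is at most $g$, we must have $\gamma(i)=\gamma(j)$, and the bound (5.1) is attained. This proves the claim. □

Let $S\in\mathcal S$, and let $i\le j$ lie in the same group. If $a_i\in X_S$, then $i\in S$, so $j\in S$ and $b_j\notin X_S$. Claim 3 therefore implies (C2).

Given a large $L$, take $d=\lfloor(L-7)/16\rfloor$ and $g=\lfloor(L-7)/6\rfloor$. Then $8d+3g+7\le L$ and $1\le g\le2^d$. The logarithm of the capacity is at least

$$g(d-\log g)=L^2/96-O(L\log L),$$

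which exceeds $L^2/100$ for large $L$. This proves part (iii) and completes the proof of Theorem 3.1. □

## 6. Parameters growing with $n$.

The comparators of Cases 1 and 2 have only $O(\log q)$ nodes, where $q$ is their capacity. They therefore give strong bounds when $k$ or $L$ depends on $n$. First, a hop limit of order $\log\log n$ already forces an inequality that distinguishes almost all nodes from one another.

COROLLARY 6.1. *Let $n$ be sufficiently large, $k=3$, and $L=12\lceil\log\log n\rceil+8$. Then every formulation on $K_n$ contains an inequality of order at least $n-120\log n$.*

*Proof.* For $d=\lceil\log\log n\rceil$, the comparator of Case 1 has capacity at least $n$ and fewer than $120\log n$ nodes. Apply Lemma 3.3. □

Next, the inequalities $x(E\setminus F)\ge1$, one for each infeasible set $F$, are always a formulation. Thus $\rho(k,L,n)\le2^{n(n-1)/2}$. This trivial bound can be of the right order in the exponent.

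COROLLARY 6.2. *The following hold as $n\to\infty$.*

(i) *If $12\log n\le L\le n/12$, then $\rho(3,L,n)\ge2^{n^2/960}$.*

(ii) *If $L\le\frac13\log n$, then $\rho(3,L,n)\le2^{o(n^2)}$.*

(iii) *If $k=4\lfloor n/20\rfloor$, then $\rho(k,4,n)\ge2^{n^2/40-O(n)}$.*

*Proof.* (i) Choose $d$ with $n/480<2^d\le n/240$. Then $12d+8\le L$. Apply Lemma 3.4 to the comparator of Case 1 until its hop limit is $L$. Each step adds three nodes, so the result has at most $60\cdot2^d-38+3L\le n/2-38$ nodes. Lemma 3.3 gives at least $(2^{2^d})^{n/2}\ge2^{n^2/960}$ inequalities.

(ii) Here $\binom{3L}{L}\le(27/4)^L\le n^{0.92}$. Theorem 2.2 gives $\log\rho(3,L,n)=O(n^{1.92}\log^2n)$.

(iii) Apply Lemma 3.3 to the comparator of Case 2 with $M=\lfloor n/20\rfloor$. This gives at least $2^{M(n-10M-3)}$ inequalities. □

## 7. Concluding remarks.

Formulations whose order is independent of the number of nodes, like that of [10], exist for all $k$ and $L$. However, the order must be doubly exponential in $L$ for every fixed $k\ge3$, and at least exponential in $k$ for every $L\ge4$.

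Below these bounds, valid inequalities do not even approximate the optimum. The proof of Lemma 3.3 gives, for large $n$, one infeasible set $F_f$ that satisfies all valid inequalities of order less than $q$. Assign cost 0 to its edges and cost 1 to all other edges. Every relaxation consisting of such inequalities and $0\le x\le1$ then has value 0, while the optimum is positive.

The lower bounds in parts (i) and (iii) of Theorem 3.1 also hold for internally node-disjoint paths. Indeed, the paths that verify (C1) in Cases 1 and 3 are internally node-disjoint, and (C2) excludes even edge-disjoint ones. Lemmas 3.3 and 3.4 apply unchanged.

Our results concern formulations that use only the edge variables and retain every feasible set, as in [10]. They do not limit models with additional variables, such as that of [4]. Nor do they apply to systems that discard nonminimal feasible sets, for instance through $x(E)\le kL$. Systems of the latter kind cannot in general be combined for several pairs of terminals.

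Two gaps remain. For $k\ge3$ and $L\ge4$, our bounds place $\log\log\mu(k,L)$ between $\Omega(L+\log k)$ and $O(L\log k)$, so the joint dependence on $k$ and $L$ is not determined. For two paths we have shown only that

$$2^{\Omega(L^2)}\le\mu(2,L)\le2^{2^{O(L)}} .$$

The construction of Case 1 needs a path on each side of the one being tested, and we do not know how to do without one of them.

QUESTION 7.1. *Is $\mu(2,L)\le2^{L^{O(1)}}$?*
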